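# Instrument compression in multivariable Mendelian randomization: estimators whose exact bias does not depend on the number of instrumental variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariable Mendelian randomization (MR) estimates the effects of $p$ exposures on an outcome from the summary statistics of $m$ genetic instrumental variables (IVs). The bias of the inverse-variance weighted (IVW) estimate grows with $m$. The bias-corrected estimate MRBEE has a centered limiting distribution, but it has no expectation. This paper asks whether $m$ can be removed from the finite-sample bias altogether. First, we construct an explicit estimate whose conditional expectation equals the IVW estimate of an oracle who concentrates all the genetic signal in $p+1$ instruments. In the normal summary-data model, its worst-case relative bias is the same for every $m$. We compute this bias exactly. It is of order $\lambda^{(p-1)/2}e^{-\lambda/2}$, where $\lambda$ is the total instrument strength in the weakest direction. Second, we show that the correction costs no first-order precision. The estimate is asymptotically equivalent to MRBEE, and a modification with the same bias attains the smaller variance of limited information maximum likelihood. If the error covariance matrix is unknown, $p+2$ null variants suffice to preserve the bias exactly. If the variance must stay bounded, the smallest possible bias has an exponent of order $\lambda^2/(m+\lambda)$.

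## 1 Introduction

Genome-wide association studies (GWAS) report the estimated effects of genetic variants on many traits. Mendelian randomization (MR) uses these variants as instrumental variables (IVs), and multivariable MR treats several exposures jointly (Burgess and Thompson, 2015). Most variants have small effects, so the estimation errors in GWAS summary statistics cannot be ignored.

Yang, Lorincz-Comi and Zhu (2023) described the consequences for the inverse-variance weighted (IVW) estimate. Its bias is approximately the product of a weak instrument factor and an estimation error factor. The first factor is governed by the *average* strength of the IVs. They also studied MR using a bias-corrected estimating equation (MRBEE), whose limiting distribution is centered when the number of IVs is of smaller order than the squared sample size. Since precision depends on the *total* strength of the IVs, they advised using many of them.

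A centered limit does not control the bias of the estimate itself, and MRBEE in fact has no expectation. This suggests a finite-sample question. **Is there a multivariable estimate whose exact bias depends only on the total strength of the IVs, however many variants share that strength, and which is as precise as MRBEE?**

Exactly unbiased IV estimation is impossible with an unrestricted first stage (Hirano and Porter, 2015). Andrews and Armstrong (2017) obtained it for one exposure when first-stage signs are known. In univariable MR, Zhao et al. (2020) and Ye et al. (2021) removed the leading bias, and Su et al. (2024) removed the next term of a Taylor expansion. Wu et al. (2024) proved asymptotic normality of a regularized multivariable estimate when the exposures have unequal instrument strengths. The closest exact work is Tsukuma (2018), who gave a hierarchy of bias corrections for regression on one mismeasured covariate. Our construction also uses a classical observation: the leading bias of two-stage least squares vanishes when there is exactly one more instrument than exposures (Nagar, 1959). For one exposure and two instruments, the remaining bias is exponentially small (Richardson, 1968). Hillier et al. (1984) gave series for the moments with several exposures.

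Our first contribution is to answer the question affirmatively for every number of exposures. The new estimate reproduces, in conditional expectation, an IVW analysis of $p+1$ ideal instruments that are never identified. We call this instrument compression (IC). We obtain its bias matrix and its exact worst case, without any sign restriction.

Our second contribution is to determine what compression costs. It loses no first-order precision, and it can be combined with a variance reduction that leaves its expectation unchanged. It does not require a known error covariance matrix. It does have heavy tails. We show that bounded variance brings the number of IVs back into the bias, and we find the rate at which it does so.

Section 2 gives the model. Section 3 presents the estimate and its properties. Section 4 evaluates the bias bound numerically, and Section 5 discusses limitations. Proofs are in the Appendix.

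## 2 Mendelian Randomization

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The adjugate satisfies $\operatorname{adj}(K)K=\det(K)I$ and equals 1 for a $1\times1$ matrix. We put $\operatorname{vol}(K)=\det(K^\top K)^{1/2}$, which is 1 if $K$ has no columns. The positive constants $c$ and $C$ depend only on $p$ and may change between occurrences.

### 2.2 Mendelian randomization with GWAS summary data

Let $B=(\beta_1,\dots,\beta_m)^\top$ be the $m\times p$ matrix of genetic effects on the exposures, and let $\theta$ be the causal effect. We observe estimates $\hat B$ of $B$ and $\hat\alpha$ of $B\theta$. The following condition is assumed throughout.

**Condition 1 (Normal summary-data model).** We have $m\ge p+2$. The vectors $(\hat\beta_j^\top,\hat\alpha_j)^\top$ are independent and normal, with means $(\beta_j^\top,\beta_j^\top\theta)^\top$ and a common positive definite covariance matrix

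$$\Sigma=\begin{pmatrix}\Sigma_{WW}&\sigma_{Ww}\\ \sigma_{Ww}^\top&\sigma_{ww}\end{pmatrix}.$$

This is the working model motivated by Theorem 1 of Yang et al. (2023). Sample overlap enters through $\Sigma$, which is known except in Section 3.4. We treat $B$ as fixed, so under random effects the results hold conditionally on $B$.

Put $\theta_\infty=\Sigma_{WW}^{-1}\sigma_{Ww}$ and $\tau^2=\sigma_{ww}-\sigma_{Ww}^\top\theta_\infty$. The vector $\theta_\infty$ is the mean of IVW when $B=0$. Define

$$X=\hat B\Sigma_{WW}^{-1/2},\quad Y=\frac{\hat\alpha-\hat B\theta_\infty}{\tau},\quad \Pi=B\Sigma_{WW}^{-1/2},\quad \eta=\frac{\Sigma_{WW}^{1/2}(\theta-\theta_\infty)}{\tau}.$$

The entries of $X-\Pi$ and $Y-\Pi\eta$ are then independent standard normal variables. An estimate $\tilde\eta$ of $\eta$ gives the estimate $\theta_\infty+\tau\Sigma_{WW}^{-1/2}\tilde\eta$ of $\theta$. We also write

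$$S=X^\top X,\qquad \Lambda=\Pi^\top\Pi,\qquad \lambda=\lambda_{\min}(\Lambda),\qquad \nu=\frac{\lambda^2}{m+\lambda}.$$

In the setting of Yang et al. (2023), with cohort sizes of order $n$, the strength $\lambda$ is of order $n$. Their condition $m/n^2\to0$ then corresponds to $\nu\to\infty$.

### 2.3 Bias of the existing estimates

In these coordinates,

$$\hat\eta_{\rm IVW}=S^{-1}X^\top Y,\qquad \hat\eta_{\rm BEE}=(S-mI)^{-1}X^\top Y.$$

The product formula of Yang et al. (2023) becomes $\mathrm E\hat\eta_{\rm IVW}-\eta\approx-(I+\Lambda/m)^{-1}\eta$. Thus $\eta$ is the standardized estimation error factor. We measure bias relative to it, in the spirit of Stock and Yogo (2005).

**Definition 1 (Worst-case relative bias).** For $t>0$,

$$b(\tilde\eta;t)=\sup\left\{\frac{\|\mathrm E\tilde\eta-\eta\|}{\|\eta\|}:\ \Lambda\succeq tI,\ 0<\|\eta\|\le1\right\}.$$

The value is infinite if an expectation does not exist.

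For IVW this quantity is approximately $m/(m+t)$. For MRBEE it is infinite, by Theorem 3 below.

## 3 Instrument Compression

### 3.1 Estimation of causal effect

Let $d=m-p-1$, and let $\gamma$ have the gamma distribution with shape $d$ and scale 1. For $Z\in\mathbb R^{p\times2}$, put $\Phi=(I+ZZ^\top)^{-1}$. Define

$$H(S)=\frac1{(2\pi)^p}\int_{\mathbb R^{p\times2}}\det(I+ZZ^\top)^{d/2}\,e^{-\operatorname{tr}(Z^\top SZ)/2}\;\mathrm E_\gamma\operatorname{adj}(S-\gamma\Phi)\,dZ,\tag{1}$$

$$\hat\eta_{\rm IC}=H(S)X^\top Y.$$

The integral converges for every positive definite $S$. The estimate has no tuning parameter, and it is defined even when $S-mI$ is singular or indefinite.

Let $O_0$ be any fixed $m\times(p+1)$ matrix with orthonormal columns whose span contains the columns of $B$. Put

$$X_0=O_0^\top X,\qquad Y_0=O_0^\top Y,\qquad S_0=X_0^\top X_0.$$

These are the summary statistics of $p+1$ composite instruments that carry the whole signal. They are unavailable because $O_0$ depends on $B$.

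**Theorem 1.** For every $B$ and $\theta$, we have $\mathrm E\|\hat\eta_{\rm IC}\|<\infty$ and

$$\mathrm E(\hat\eta_{\rm IC}\mid X_0,Y_0)=S_0^{-1}X_0^\top Y_0.$$

Theorem 1 says that the other $m-p-1$ directions contribute only mean-zero noise. In particular, adding any number of irrelevant variants leaves the expectation unchanged.

To describe the bias, let $u$ be uniform on the unit sphere of $\mathbb R^p$, independently of the data. Let the columns of $O_u$ be an orthonormal basis of $u^\perp$. Define

$$v(t)=\mathrm E\operatorname{vol}(\sqrt t\,J+N),$$

where $J$ is a $(p+1)\times(p-1)$ matrix with orthonormal columns and $N$ has independent standard normal entries.

**Theorem 2.** The following statements hold for every $m\ge p+2$.

(i) The bias is $\mathrm E\hat\eta_{\rm IC}-\eta=-R(\Lambda)\eta$, where

$$R(\Lambda)=\frac p{v(0)}\,\mathrm E\left\{uu^\top e^{-u^\top\Lambda u/2}\operatorname{vol}(X_0O_u)\right\}$$

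depends only on $\Lambda$ and satisfies $0\prec R(\Lambda)\preceq I$.

(ii) For $t\ge p+2$, the worst case occurs at $\Lambda=tI$, and

$$b(\hat\eta_{\rm IC};t)=\frac{v(t)}{v(0)}\,e^{-t/2}.$$

(iii) We have $v(0)=2^{(p+1)/2}\Gamma(p/2+1)/\sqrt\pi$ and

$$t^{p-1}\le v(t)^2\le\sum_{k=0}^{p-1}\binom{p-1}k\frac{(k+2)!}2\,t^{p-1-k}.$$

Theorem 2 preserves the product structure of the IVW bias, with $R(\Lambda)$ in place of $(I+\Lambda/m)^{-1}$. If $\lambda$ is of order $n$, the bias is exponentially small in $n$, with no restriction on $m$. The exposures may have very different instrument strengths.

For $p=1$, we have $R=e^{-\lambda/2}$. If $d$ is also even, (1) is the finite sum

$$H(S)=S^{-1}\{1+d/S+d(d-2)/S^2+\cdots\}.$$

Its proper partial sums are the known-variance forms of the corrections of Tsukuma (2018). The univariable case is therefore a short step from that work, and our contribution concerns general $p$.

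### 3.2 Asymptotic behavior of the IC estimate

We next compare the precision of IC and MRBEE.

**Theorem 3.**

(i) If $\nu\ge64$, then $\mathrm E\|\hat\eta_{\rm IC}-\eta\|\le C(1+\|\eta\|)\nu^{-1/2}$.

(ii) If $\nu\to\infty$ and $\eta$ is bounded, then $\hat\eta_{\rm IC}-\hat\eta_{\rm BEE}=O_P(\nu^{-1})$.

(iii) For every $B$ and $\theta$, $\mathrm E\|\hat\eta_{\rm BEE}\|=\infty$.

When $\Lambda$ has bounded condition number, the standard errors of MRBEE are of order $\nu^{-1/2}$. The difference in (ii) is then negligible, so any consistent standard error for MRBEE also serves for IC.

### 3.3 Reduction of asymptotic variance

With many weak IVs, MRBEE has a larger variance than limited information maximum likelihood (LIML). We close this gap by adding a statistic whose mean is exactly zero.

Let $V=(X,Y)$ and $\partial_{ja}=\partial/\partial V_{ja}$. The operators

$$\mathcal D_{ab}=\sum_{j=1}^m(V_{ja}-\partial_{ja})(V_{jb}-\partial_{jb}),\qquad 1\le a,b\le p+1,$$

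commute, so $\det(\mathcal D)$ is a well-defined differential operator. Put

$$\hat\Lambda=S-mI,\qquad K=\hat\Lambda(\hat\Lambda^2+mI)^{-1},\qquad\bar\eta=KX^\top Y,$$

and define

$$\hat\eta_{\rm EIC}=\hat\eta_{\rm IC}+\det(\mathcal D)\psi,\qquad \psi=\frac{\det(K)\,K\bar\eta}{1+\|\bar\eta\|^2}.$$

The operator acts on each coordinate of $\psi$. The added term is a rational function of $V^\top V$. Finally, let

$$\mathcal V_\pm=\Lambda^{-1}\left\{(1+\|\eta\|^2)(\Lambda+mI)\pm m\eta\eta^\top\right\}\Lambda^{-1}.$$

**Theorem 4.** For every $B$ and $\theta$, $\mathrm E\hat\eta_{\rm EIC}=\mathrm E\hat\eta_{\rm IC}$. If $m,\nu\to\infty$ while $\|\eta\|$ and $\|\Lambda\|/\lambda$ remain bounded, then

$$\mathcal V_+^{-1/2}(\hat\eta_{\rm IC}-\eta)\xrightarrow{D}\mathcal N(0,I),\qquad \mathcal V_-^{-1/2}(\hat\eta_{\rm EIC}-\eta)\xrightarrow{D}\mathcal N(0,I).$$

Here $\mathcal V_+$ is the asymptotic covariance matrix of MRBEE. The matrix $\mathcal V_-$ is the many-instrument covariance matrix of LIML (Bekker, 1994), in its form for known $\Sigma$. Thus a single estimate has both the exact bias of Theorem 2 and the first-order precision of LIML.

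### 3.4 Estimation of bias-correction terms

In practice, $\Sigma$ is estimated from variants that have no effect on the traits. We model their summary statistics as $M$ independent $\mathcal N(0,\Sigma)$ vectors, independent of the IV data. This requires the null variants to be chosen without using these statistics.

**Theorem 5.** If $M\ge p+2$, there is an integrable estimate of $\theta$, computed without knowledge of $\Sigma$, that has the same expectation as the IC estimate for every $(B,\theta,\Sigma)$.

The required number of null variants does not grow with $m$. The reason is that, for even $d$, the IC estimate is a polynomial in $(\Sigma_{WW},\theta_\infty)$ whose monomials can be estimated without bias.

### 3.5 Trade-off between bias and variance

The oracle estimate in Theorem 1 has infinite variance, because $\mathrm E\operatorname{tr}S_0^{-1}=\infty$. By Jensen's inequality, so does IC. The next theorem gives the cost of requiring a bounded variance.

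**Theorem 6.** Let $t>0$.

(i) Every estimate with $\mathrm E\|\tilde\eta\|^2\le\kappa$ at $B=0$ satisfies

$$b(\tilde\eta;t)\ge c(1+\kappa)^{-C}\exp\left(-\frac{Ct^2}{m+t}\right).$$

(ii) The estimate $\tilde\eta=\hat\eta_{\rm IC}\,\mathbf 1\{S-dI\succeq\sqrt m\,I\}$ satisfies $\mathrm E\|\tilde\eta\|^2\le C(1+\|\eta\|)^2$ for every $B$ and $\theta$, and

$$b(\tilde\eta;t)\le C\exp\left(-\frac{ct^2}{m+t}\right).$$

Theorem 6 separates two scenarios. If $m=O(t)$, bounded variance is compatible with a bias exponentially small in $t$. If $m/t\to\infty$, such a bias requires a second moment at $B=0$ that is at least exponentially large in $t$. In both scenarios, truncated IC has the best order of exponent among estimates with bounded second moment.

For reference, Hardy's (1933) uncertainty principle gives the following benchmark when only the first moment is bounded.

**Proposition 1.** Fix $m$. If $\mathrm E\|\tilde\eta\|$ is bounded over $\Lambda\succeq I$ and $\|\eta\|\le1$, then $\limsup_{t\to\infty}e^{t/2}b(\tilde\eta;t)\ge1$.

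IC satisfies this moment condition by Lemma A.3. The exponent $1/2$ in Theorem 2 is therefore the best possible in this class, for every $p$.

## 4 Numerical Illustration

Table 1 evaluates the upper bound of Theorem 2. The entries come from the formula, are rounded upward, and hold for every $m\ge p+2$.

**Table 1.** Upper bounds on $b(\hat\eta_{\rm IC};t)$.

| Exposures | $t=10$ | $t=20$ | $t=30$ |
|---|---|---|---|
| $p=1$ | $6.8\times10^{-3}$ | $4.6\times10^{-5}$ | $3.1\times10^{-7}$ |
| $p=2$ | $1.6\times10^{-2}$ | $1.4\times10^{-4}$ | $1.2\times10^{-6}$ |
| $p=6$ | $1.2\times10^{-1}$ | $3.1\times10^{-3}$ | $5.1\times10^{-5}$ |

With six exposures, 30 IVs and $\Lambda=30I$, the product formula gives IVW a relative bias of roughly one half. The relative bias of IC is below $0.01\%$.

## 5 Discussion

The number of IVs can be removed from the exact bias of multivariable MR. What remains is the bias of an ideal study with $p+1$ instruments, and it is compatible with the asymptotic variance of LIML. The results also apply to linear IV regression with fixed instruments and homoskedastic normal errors. After an orthogonal transformation, that model satisfies Condition 1, and its residual coordinates play the role of null variants.

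Several limitations remain. First, small bias does not imply small error: the precision guarantees need $\nu$ to be large. Second, the exact identities use normal errors, a common covariance matrix, and IVs chosen independently of the analyzed statistics. Third, Theorem 5 concerns only the expectation, and we have not derived the variance of that estimate. Finally, for $p\ge2$ a factor of order $t^{(p-1)/2}$ separates Theorem 2 from Proposition 1, and the constants in the two exponents of Theorem 6 are not matched.

## Appendix A: Proof

### A.1 Preliminary lemmas

The first lemma uses the rank-one identity behind the mixed characteristic polynomials of Marcus, Spielman and Srivastava (2015).

**Lemma A.1 (A gamma variable cancels a Wishart matrix).** Let $g_1,\dots,g_d\sim\mathcal N(0,\Phi)$ and $\gamma\sim\mathrm{Gamma}(d,1)$ be independent. For every fixed $p\times p$ matrix $L$,

$$\mathrm E\operatorname{adj}\Big(L+\sum_{i=1}^dg_ig_i^\top-\gamma\Phi\Big)=\operatorname{adj}(L).$$

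*Proof.* Let $f$ be any minor. It is affine along rank-one directions, so

$$\mathrm Ef(L+t\Phi+g_1g_1^\top)=(1+\partial_t)f(L+t\Phi).$$

Adding all $d$ terms therefore applies $(1+\partial_t)^d$. For a polynomial $h$ and a standard exponential variable $\xi$,

$$\mathrm Eh(t-\xi)=\sum_k(-1)^kh^{(k)}(t)=(1+\partial_t)^{-1}h(t).$$

Since $\gamma$ is a sum of $d$ independent copies of $\xi$, subtracting $\gamma\Phi$ applies $(1+\partial_t)^{-d}$. Set $t=0$. ∎

**Lemma A.2 (Inverse determinants).** Let $k\in\{p+1,p+3\}$. Let $W$ be a $k\times p$ matrix of independent normal entries with unit variances, whose mean has smallest singular value $\sqrt\lambda$. If $0<2s<k-p+1$, then

$$\mathrm E\det\{I+(1+\lambda)(W^\top W)^{-1}\}^s$$

is bounded by a constant depending only on $p$ and $s$.

*Proof.* Put $L=W^\top W$. Then $\det(I+L^{-1})$ is the sum of $\det(L_{\mathcal J\mathcal J})/\det L$ over all index sets $\mathcal J$. Order the columns with $\mathcal J$ first. The ratio is a product of inverse squared distances from each remaining column to the span of the earlier columns. Given the earlier columns, each squared distance is stochastically larger than $\chi^2_{k-p+1}$. Hence $\mathrm E\det(I+L^{-1})^s$ is bounded uniformly in the mean.

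The determinant in the lemma is at most $(1+\lambda)^p\det(I+L^{-1})$, which settles the case $\lambda\le1$. For $\lambda>1$, it is at most $9^p$ unless $\|W-\mathrm EW\|>\sqrt\lambda/2$. That event has probability at most $Ce^{-c\lambda}$. On it, apply Hölder's inequality with a slightly larger admissible $s$. ∎

### A.2 Specific lemmas

Complete $O_0$ to an orthogonal matrix and rotate the rows of $(X,Y)$. The last $d$ rows $(X_1,Y_1)$ are standard normal and independent of $(X_0,Y_0)$, and

$$S=S_0+X_1^\top X_1,\qquad X^\top Y=X_0^\top Y_0+X_1^\top Y_1.$$

Put $\varepsilon_0=Y_0-X_0\eta$, which has distribution $\mathcal N\{0,(1+\|\eta\|^2)I_{p+1}\}$. Below, $U$ denotes a nonnegative random variable that may change between occurrences. Each of its moments is bounded by a constant depending only on $p$ and the order of the moment.

We define a second probability law, with expectation $\tilde{\mathrm E}$. Under it, $(X_0,Y_0,Y_1)$ keeps its distribution. Independently, draw $\gamma$ and standard normal matrices $G\in\mathbb R^{p\times2}$ and $N_1\in\mathbb R^{d\times p}$. Set

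$$Z=S_0^{-1/2}G,\qquad X_1=N_1\Phi^{1/2},\qquad T=\frac{\operatorname{adj}(S-\gamma\Phi)X^\top Y}{\det S_0}.$$

The scalar weight in (1) factors as

$$\frac1{\det S_0}\cdot\frac{\det S_0}{(2\pi)^p}e^{-\operatorname{tr}(Z^\top S_0Z)/2}\cdot\det(\Phi)^{-d/2}e^{-\operatorname{tr}(X_1ZZ^\top X_1^\top)/2}.$$

The second factor is the density of $Z$ given $X_0$. The third is the ratio of the new conditional density of $X_1$ to its original density. By Tonelli's theorem, every event $\mathcal A$ determined by $(X,Y)$ satisfies

$$\mathrm E(\|\hat\eta_{\rm IC}\|\mathbf 1_{\mathcal A})\le\tilde{\mathrm E}(\|T\|\mathbf 1_{\mathcal A}).\tag{2}$$

Once $T$ is known to be integrable, Fubini's theorem also gives

$$\mathrm E(\hat\eta_{\rm IC}\mathbf 1_{\mathcal A})=\tilde{\mathrm E}(T\mathbf 1_{\mathcal A}).\tag{3}$$

**Lemma A.3 (Integrability).** We have

$$\mathrm E\|\hat\eta_{\rm IC}\|\le\big(\tilde{\mathrm E}\|T\|^{6/5}\big)^{5/6}\le C(1+\|\eta\|)\Big(1+\frac{\sqrt m}{1+\lambda}\Big)^p.$$

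*Proof.* The first inequality follows from (2). For the second, put

$$r=\sqrt m,\qquad\Omega=(N_1^\top N_1-\gamma I)/r,\qquad\Xi=S_0+r\Phi.$$

Then

$$S-\gamma\Phi=S_0+r\Phi^{1/2}\Omega\Phi^{1/2}=\Xi^{1/2}Q\,\Xi^{1/2}$$

for a symmetric $Q$ with $\|Q\|\le1+\|\Omega\|$. Consequently,

$$\det(S-\gamma\Phi)=\det\Xi\det Q,\qquad\operatorname{adj}(S-\gamma\Phi)=\det(\Xi)\,\Xi^{-1/2}\operatorname{adj}(Q)\,\Xi^{-1/2}.$$

We also have

$$X^\top Y=(S-\gamma\Phi)\eta+X_0^\top\varepsilon_0+r\Phi^{1/2}\big(N_1^\top Y_1/r-\Omega\Phi^{1/2}\eta\big).$$

Each entry of $\Omega$ and of $N_1^\top Y_1/r$ is a sum of $d\le m$ independent centered sub-exponential variables, divided by $\sqrt m$. Both norms are therefore bounded by $U$. Since $\Xi\succeq S_0$, $\Xi\succeq r\Phi$ and $\Phi\preceq I$,

$$\|\Xi^{-1/2}X_0^\top\|\le1,\qquad\|\Xi^{-1/2}\Phi^{1/2}\|\le r^{-1/2},\qquad\|\Xi^{-1/2}\|\le(r\det\Phi)^{-1/2}.$$

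Combining these facts yields

$$\|T\|\le(1+\|\eta\|)\,U\,\det(\Phi)^{-1/2}\frac{\det\Xi}{\det S_0}.$$

Let $S_2=S_0+GG^\top$, and put $\delta_i=\det\{I+(1+\lambda)S_i^{-1}\}$ for $i=0,2$. Since $\Phi=S_0^{1/2}S_2^{-1}S_0^{1/2}$,

$$\frac{\det\Xi}{\det S_0}=\det(I+rS_2^{-1})\le\Big(1+\frac r{1+\lambda}\Big)^p\delta_2$$

and

$$\frac{\delta_2}{\det\Phi}=\frac{\det\{(1+\lambda)I+S_0+GG^\top\}}{\det S_0}\le\delta_0\det(I_2+G^\top G).$$

Therefore

$$\|T\|\le(1+\|\eta\|)\Big(1+\frac r{1+\lambda}\Big)^pU\,\delta_0^{1/2}\delta_2^{1/2}.$$

The matrices $S_0$ and $S_2$ are Gram matrices of normal matrices with $p+1$ and $p+3$ rows. By Lemma A.2, $\delta_0^{1/2}$ is bounded in $L^q$ for each $q<2$, and $\delta_2^{1/2}$ for each $q<4$. Hölder's inequality finishes the proof, since $1/2+1/4<5/6$. ∎

Write $A=S-dI$ and $\mathcal E_\ell=\{A\succeq\ell I\}$.

**Lemma A.4 (Approximation).** Let $\ell\ge\sqrt m$. Under the original law, on $\mathcal E_\ell$,

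$$\|A^{-1}X^\top Y-\eta\|\le(1+\|\eta\|)\,U\Big(\frac1{\sqrt\ell}+\frac{\sqrt m}\ell\Big),$$

$$\|\hat\eta_{\rm IC}-A^{-1}X^\top Y\|\le(1+\|\eta\|)\,U\,\frac m{\ell^2}.$$

*Proof.* Put $F=X_1^\top X_1-dI$. Then $A=S_0+F$ and

$$X^\top Y=A\eta+X_0^\top\varepsilon_0+X_1^\top Y_1-F\eta.$$

The first bound follows from $\|F\|+\|X_1^\top Y_1\|\le U\sqrt m$ and

$$\|A^{-1}X_0^\top\|^2=\|A^{-1}(A-F)A^{-1}\|\le U/\ell.$$

For the second bound, it now suffices to prove $\|H(S)A-I\|\le Cm/\ell^2$. Fix $S$ and substitute $Z=A^{-1/2}G$ in (1). With $G$ standard normal, this gives

$$H(S)A=\mathrm E_G\big\{w\,\mathrm E_\gamma\operatorname{adj}(I+A^{-1}\Delta)\big\},$$

where

$$w=\{\det(I+ZZ^\top)e^{-\operatorname{tr}ZZ^\top}\}^{d/2},\qquad\Delta=(d-\gamma)I+\gamma(I-\Phi).$$

We have $\|I-\Phi\|\le\|Z\|^2\le\|G\|^2/\ell$. The inequality $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$ gives $0\le1-w\le m\|G\|^4/\ell^2$. Since $\mathrm E\gamma=d$ and $\mathrm E|\gamma-d|^k\le Cm^{k/2}$ for $k\le p$,

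$$\|\mathrm E_\gamma A^{-1}\Delta\|\le\frac{m\|G\|^2}{\ell^2},\qquad\mathrm E_\gamma\|A^{-1}\Delta\|^k\le\frac{Cm}{\ell^2}(1+\|G\|^2)^k\quad(2\le k\le p).$$

The map $L\mapsto\operatorname{adj}(I+L)$ is a polynomial of degree $p-1$ with constant term $I$. Averaging over $G$ proves the claim. ∎

**Lemma A.5 (Exceptional event).** If $\nu\ge64$, then $\lambda/8\ge\sqrt m$, and

$$\Pr(\mathcal E_{\lambda/8}^c)\le Ce^{-c\nu},\qquad\mathrm E\big(\|\hat\eta_{\rm IC}\|\mathbf 1_{\mathcal E_{\lambda/8}^c}\big)\le C(1+\|\eta\|)e^{-c\nu}.$$

*Proof.* The first claim follows from $\nu\le\lambda^2/m$. Under the second law,

$$A=S_0+\Phi^{1/2}(N_1^\top N_1-dI)\Phi^{1/2}-d(I-\Phi),\qquad\|I-\Phi\|\le\|S_0^{-1}\|\,\|G\|^2.$$

Thus $\mathcal E_{\lambda/8}$ holds whenever

$$S_0\succeq\frac\lambda4I,\qquad\|N_1^\top N_1-dI\|\le\frac\lambda{16},\qquad\|G\|^2\le\frac{\lambda^2}{64m}.$$

By normal tail bounds and Bernstein's inequality, each condition fails with probability at most $Ce^{-c\nu}$. The same argument with $\Phi=I$ covers the original law. The last claim follows from (2), Hölder's inequality and Lemma A.3. ∎

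### A.3 Proofs of theorems in Section 3

**Proof of Theorem 1.** Integrability is Lemma A.3. Under the second law, condition on $(X_0,Y_0,G)$. The part of $T$ containing $Y_1$ has mean zero. The rows of $X_1$ are independent $\mathcal N(0,\Phi)$ vectors, so Lemma A.1 gives

$$\tilde{\mathrm E}(T\mid X_0,Y_0,G)=\frac{\operatorname{adj}(S_0)X_0^\top Y_0}{\det S_0}=S_0^{-1}X_0^\top Y_0.$$

The pair $(X_0,Y_0)$ has the same distribution under both laws. Apply (3) to events determined by this pair. ∎

**Proof of Theorem 2.** (i) Put $\Pi_0=O_0^\top\Pi$. By Theorem 1, the bias is $-R\eta$ with

$$R=I-\mathrm E(S_0^{-1}X_0^\top)\Pi_0.$$

The expectation exists by Lemma A.2. Rotating the rows of $\Pi_0$ leaves $R$ unchanged, so $R$ depends only on $\Lambda$. Rotating the columns gives $R(O^\top\Lambda O)=O^\top R(\Lambda)O$ for orthogonal $O$. The claimed formula has the same property. We may therefore take $\Lambda$ diagonal. Sign changes of coordinates then show that both matrices are diagonal, and it suffices to compare their $(1,1)$ entries.

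Write $X_0=(x_1,X_{-1})$, and let $\pi_1$ be the mean of $x_1$. Let $P$ project onto the two-dimensional orthogonal complement of the columns of $X_{-1}$. The first row of $S_0^{-1}X_0^\top$ is $(Px_1)^\top/\|Px_1\|^2$.

Condition on $X_{-1}$ and identify the range of $P$ with $\mathbb C$. Put $\mu=P\pi_1$ and $Px_1=\mu+\zeta$, so that $|\zeta|^2\sim\chi_2^2$. Then

$$\frac{(Px_1)^\top\pi_1}{\|Px_1\|^2}=\operatorname{Re}\frac\mu{\mu+\zeta}.$$

The average of this function over a circle $|\zeta|=r$ is 1 if $r<|\mu|$ and 0 if $r>|\mu|$. Hence

$$R_{11}=\mathrm E\,e^{-\|P\pi_1\|^2/2}\in(0,1].\tag{4}$$

This proves (i) for $p=1$.

For $p\ge2$, we evaluate (4) by a computation of Kac–Rice type. A Gaussian integral gives

$$e^{-\|P\pi_1\|^2/2}=(2\pi)^{-(p-1)/2}\operatorname{vol}(X_{-1})\int_{\mathbb R^{p-1}}e^{-\|\pi_1+X_{-1}a\|^2/2}\,da.$$

Fix $a$ and put $u=(1,a^\top)^\top/\sqrt{1+\|a\|^2}$. Up to the factor $(2\pi)^{(p+1)/2}$, the integrand is the conditional density at zero of $x_1+X_{-1}a=X_0u/u_1$ given $X_{-1}$. By Bayes' formula,

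$$\mathrm E\big\{\operatorname{vol}(X_{-1})e^{-\|\pi_1+X_{-1}a\|^2/2}\big\}=u_1^{p+1}e^{-u^\top\Lambda u/2}\,\mathrm E\{\operatorname{vol}(X_{-1})\mid X_0u=0\}.$$

When $X_0u=0$, we have $X_0=X_0O_uO_u^\top$, and so $\operatorname{vol}(X_{-1})=u_1\operatorname{vol}(X_0O_u)$. Moreover, $X_0O_u$ is independent of $X_0u$. Surface measure on the hemisphere $u_1>0$ is $du=u_1^p\,da$. Therefore

$$R_{11}=(2\pi)^{-(p-1)/2}\int_{u_1>0}u_1^2\,e^{-u^\top\Lambda u/2}\,\mathrm E\operatorname{vol}(X_0O_u)\,du.$$

By (4), $R_{11}=1$ at $\Lambda=0$. This identifies the normalizing constant and proves (i).

(ii) At $\Lambda=tI$, part (i) gives $R=e^{-t/2}\{v(t)/v(0)\}I$. For a diagonal $\Lambda\succeq tI$, write $\Pi_0=\sqrt t\,J_0D$, where $J_0$ has orthonormal columns and $D\succeq I$ is diagonal.

Add to $X_0$ independent rows with distribution $\mathcal N(0,D^2-I)$. The sum is distributed as $(\sqrt tJ_0+N)D$ with $N$ standard normal. By the Cauchy–Binet formula, $\operatorname{vol}$ is the norm of the vector of maximal minors. These minors are multilinear in the rows, so the added noise preserves their conditional means. For each fixed $u$, Jensen's inequality gives

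$$\mathrm E\operatorname{vol}(X_0O_u)\le v(t)\operatorname{vol}(DO_u)=v(t)\det(D)\|D^{-1}u\|\le v(t)\det D.$$

Put $r=\|Du\|\ge1$ and $w=Du/r$. This change of variable on the sphere has $dw=\det(D)r^{-p}du$, and $|u_1|\le r|w_1|$. With $w$ uniform on the sphere,

$$R_{11}\le\frac{v(t)}{v(0)}\,p\,\mathrm E\big(w_1^2\,r^{p+2}e^{-tr^2/2}\big)\le\frac{v(t)}{v(0)}e^{-t/2}.$$

The last step holds because $r^{p+2}e^{-tr^2/2}$ decreases on $r\ge1$ when $t\ge p+2$. The other diagonal entries obey the same bound.

(iii) Gram–Schmidt orthogonalization gives $v(0)=\prod_{i=3}^{p+1}\mathrm E\chi_i$, and this product telescopes to the stated value. The Jensen argument above gives $v(t)\ge t^{(p-1)/2}$.

For the upper bound, expand the exterior product of the columns of $\sqrt tJ+N$ according to which columns are taken from $N$. The terms are orthogonal in $L^2$. For a term with $k$ noise columns, project those columns off the $p-1-k$ fixed columns. They become standard normal vectors in dimension $k+2$, so the mean squared norm of the term is $t^{p-1-k}(k+2)!/2$. Sum the terms and use $v(t)^2\le\mathrm E\operatorname{vol}(\sqrt tJ+N)^2$. ∎

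**Proof of Theorem 3.** Take $\ell=\lambda/8$, and note that $\nu^{-1}=\lambda^{-1}+m\lambda^{-2}$. Part (i) follows from Lemma A.4 on $\mathcal E_\ell$ and Lemma A.5 on its complement.

For (ii), we have $S-mI=A-(p+1)I$. On $\mathcal E_\ell$, it follows that $\hat\eta_{\rm BEE}=\{I+O(\lambda^{-1})\}A^{-1}X^\top Y$. The same two lemmas give the result.

For (iii), let $s$ be the smallest eigenvalue of $S$. Given $X$, the component of $\hat\eta_{\rm BEE}$ along its eigenvector is normal with standard deviation $\sqrt s/|s-m|$. Near any $X$ at which $s=m$ is a simple eigenvalue, $s$ is a smooth function of $X$ with nonzero gradient. The density of $X$ is positive and continuous, so $\mathrm E(\sqrt s/|s-m|)=\infty$. ∎

**Proof of Theorem 4.** The function $\psi$ is smooth, and all its derivatives grow at most polynomially. For any such function $f$, Gaussian integration by parts (Stein's identity) gives

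$$\mathrm E\{(V_{ja}-\partial_{ja})f\}=\mathrm E(V_{ja})\,\mathrm Ef.$$

Iterating,

$$\mathrm E\{\det(\mathcal D)\psi\}=\det\{(\mathrm EV)^\top\mathrm EV\}\,\mathrm E\psi=0,$$

because $\mathrm EV=(\Pi,\Pi\eta)$ has rank at most $p$. This proves the first claim.

For the limits, put $W=(V^\top V-mI)/\lambda$. Its mean is bounded, its leading $p\times p$ block $W_{xx}$ has mean $\Lambda/\lambda\succeq I$, and $W-\mathrm EW=O_P(\nu^{-1/2})$. Let $f$ be a smooth function of $W$ with symmetric gradient $\nabla f$. The chain rule gives

$$\frac{\mathcal D_{ab}f}\lambda=W_{ab}f+\frac2{\lambda^2}\big\{m\nabla f-V^\top V\nabla f-(\nabla f)V^\top V\big\}_{ab}+\frac4{\lambda^3}\sum_{k,l}(V^\top V)_{kl}\nabla_{ka}\nabla_{lb}f.$$

Substitute $V^\top V=\lambda W+mI$. Then $\mathcal D_{ab}/\lambda=W_{ab}+\nu^{-1}\mathcal L_{ab}$, where the coefficients of the differential operator $\mathcal L_{ab}$ are affine functions of $W$ with bounded slopes and intercepts.

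The function $\lambda^{p+1}\psi$ depends only on $W$ and $m/\lambda^2$. It is jointly smooth in these arguments wherever $W_{xx}$ is invertible, including at $m/\lambda^2=0$. Its derivatives of any fixed order are therefore $O_P(1)$, and

$$\det(\mathcal D)\psi=\det(W)\,\lambda^{p+1}\psi+O_P(\nu^{-1}).$$

Put $\varepsilon=Y-X\eta$ and $\rho=1+\|\eta\|^2$. Replace the last basis vector by $(-\eta^\top,1)^\top$, which preserves $\det W$. The new last diagonal entry is $(\|\varepsilon\|^2-m\rho)/\lambda$, and the new off-diagonal block is $(X^\top\varepsilon+m\eta)/\lambda$. Both are $O_P(\nu^{-1/2})$. Thus

$$\det W=\det(W_{xx})\frac{\|\varepsilon\|^2-m\rho}\lambda+O_P(\nu^{-1}),\qquad\lambda^{p+1}\psi=\frac{\lambda\Lambda^{-1}\eta}{\rho\det W_{xx}}+O_P(\nu^{-1/2}).$$

It follows that

$$\det(\mathcal D)\psi=\Lambda^{-1}\eta\,(\|\varepsilon\|^2/\rho-m)+O_P(\nu^{-1}).\tag{5}$$

Since $\hat\eta_{\rm BEE}-\eta=\hat\Lambda^{-1}(X^\top\varepsilon+m\eta)$, Theorem 3(ii) gives

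$$\hat\eta_{\rm IC}-\eta=\Lambda^{-1}(X^\top\varepsilon+m\eta)+O_P(\nu^{-1}).$$

Adding (5),

$$\hat\eta_{\rm EIC}-\eta=\Lambda^{-1}X_*^\top\varepsilon+O_P(\nu^{-1}),\qquad X_*=X+\varepsilon\eta^\top/\rho.$$

The matrix $X_*$ is independent of $\varepsilon$. It has mean $\Pi$ and row covariance $I-\eta\eta^\top/\rho$. Given $X_*$, the vector $X_*^\top\varepsilon$ is therefore centered normal with covariance

$$\rho X_*^\top X_*=\rho(\Lambda+mI)-m\eta\eta^\top+o_P(\lambda+m).$$

The eigenvalues of $\mathcal V_\pm$ are of order $\nu^{-1}$, so the limit for EIC follows.

Finally, $\|\varepsilon\|^2/\rho\sim\chi_m^2$ is independent of $(X_*,\varepsilon/\|\varepsilon\|)$, and $\|\varepsilon\|^2/(m\rho)\to1$ in probability. After scaling by $\sqrt\nu$, the term (5) is thus asymptotically normal and independent of $\Lambda^{-1}X_*^\top\varepsilon$. Subtracting it adds $2m\Lambda^{-1}\eta\eta^\top\Lambda^{-1}=\mathcal V_+-\mathcal V_-$ to the covariance. ∎

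**Proof of Theorem 5.** If $d$ is odd, move one null variant into the set of IVs. This changes neither $\Lambda$ nor, by Theorem 2, the expectation of IC. We may thus assume that $d\ge2$ is even and $M\ge p+1$.

Replace $Z$ by $\Sigma_{WW}^{1/2}Z$ in (1). With $\hat S=\hat B^\top\hat B$ and $L=I+ZZ^\top\Sigma_{WW}$, the IC estimate of $\theta$ becomes

$$\hat\theta_{\rm IC}=\theta_\infty+H_*\hat B^\top(\hat\alpha-\hat B\theta_\infty),$$

$$H_*=(2\pi)^{-p}\int\det(L)^{d/2}e^{-\operatorname{tr}(Z^\top\hat SZ)/2}\,\mathrm E_\gamma\operatorname{adj}(\hat S-\gamma\Sigma_{WW}L^{-1})\,dZ.$$

For an arbitrary matrix $F$,

$$\det(L)\det(F-\gamma\Sigma_{WW}L^{-1})=\det(FL-\gamma\Sigma_{WW}).$$

Differentiating in the entries of $F$ shows that $\det(L)\operatorname{adj}(F-\gamma\Sigma_{WW}L^{-1})$ is a polynomial in $(F,Z,\gamma,\Sigma_{WW})$. Hence $\hat\theta_{\rm IC}$ is a polynomial in $(\Sigma_{WW},\theta_\infty)$, affine in $\theta_\infty$. Its coefficients depend only on the IV data.

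These coefficients are integrable. To see this, take any $\Sigma'\succ\Sigma$. The true density of the data is at most a constant times the density with the same means and covariance $\Sigma'$. By Theorem 1, IC computed with $\Sigma'$ is then integrable under the true law. The resulting pairs $(\Sigma'_{WW},\theta'_\infty)$ fill an open set, and each coefficient is a fixed linear combination of the values at finitely many such pairs.

Let $\hat\Sigma$ be the average outer product of the null vectors. The linear map $h\mapsto\mathrm Eh(\hat\Sigma_{WW})$ sends polynomials of degree at most $k$ to polynomials in $\Sigma_{WW}$ of degree at most $k$. It is injective, by completeness of the nonsingular Wishart family, and hence surjective. Every monomial $g(\Sigma_{WW})$ therefore has an unbiased polynomial estimate $\hat g(\hat\Sigma_{WW})$.

The regression coefficient $\hat\theta_\infty=\hat\Sigma_{WW}^{-1}\hat\sigma_{Ww}$ has conditional mean $\theta_\infty$ given the exposure coordinates of the null vectors. It has a multivariate $t$ distribution with $M-p+1\ge2$ degrees of freedom, so it lies in $L^{3/2}$. Thus $\hat g\hat\theta_\infty$ is integrable and unbiased for $g\theta_\infty$.

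Replace each $g$ by $\hat g$ and $\theta_\infty$ by $\hat\theta_\infty$ in the polynomial. Independence of the null variants and the IV data completes the proof. ∎

**Proof of Theorem 6.** (i) Write $\mathrm E_0$ for expectation at $B=0$. Choose $\eta=e_1$ or $\eta=-e_1$ so that $|\mathrm E_0\tilde\eta_1-\eta_1|\ge1$. Let $J$ be uniform among $m\times p$ matrices with orthonormal columns, and put $\Theta=(J,J\eta)$. For complex $z$, define

$$L_z(V)=\mathrm E_J\exp\{z\operatorname{tr}(\Theta^\top V)-(p+1)z^2/2\}.$$

This function is even in $z$. For real $z$, it is the likelihood ratio of the mixture $\Pi=zJ$ against $B=0$. If $\Theta'$ is an independent copy of $\Theta$, then

$$\mathrm E_0|L_z|^2=\mathrm E\exp\{|z|^2\operatorname{tr}(\Theta^\top\Theta')\}.$$

The trace is a sum of $p+1$ variables, each distributed as a coordinate $\xi$ of a uniform unit vector in $\mathbb R^m$. For $x\ge0$, $\mathrm Ee^{x\xi}\le\exp\min\{x,x^2/(2m)\}$. By Hölder's inequality, the entire function

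$$g(s)=\mathrm E_0(\tilde\eta_1L_{\sqrt s})-\eta_1$$

therefore satisfies

$$|g(s)|\le a:=(1+\sqrt\kappa)\exp\{Ct^2/(m+t)\}\qquad(|s|\le3t).$$

Also $|g(0)|\ge1$, and $|g(s)|\le b(\tilde\eta;t)$ for $s\in[t,2t]$.

The two-constants theorem (Ransford, 1995, Section 4.3) bounds $\log|g(0)|$ by the average of the logarithms of these bounds under harmonic measure. Apply it to the disc $|s|<3t$ slit along $[t,2t]$. This gives

$$1\le b(\tilde\eta;t)^\omega a^{1-\omega},$$

where $\omega\in(0,1)$ is the harmonic measure of the slit at zero. By scaling, $\omega$ is an absolute constant, which proves (i).

(ii) Lemma A.4 with $\ell=\sqrt m$ gives the second-moment bound. The estimate is linear in $Y$, so its bias is linear in $\eta$, and we may take $\|\eta\|=1$. If $\nu\ge64$, Theorem 2 and Lemma A.5 bound the bias by

$$Ce^{-\lambda/4}+Ce^{-c\nu}\le Ce^{-c\nu}.$$

If $\nu<64$, the second-moment bound gives the same conclusion with a larger $C$. Finally, $\nu\ge t^2/(m+t)$ whenever $\lambda\ge t$. ∎

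**Proof of Proposition 1.** Let $\kappa$ bound the first moments. For $L\ge1$ and real $|x|\ge1$, take $\Pi=(xe_1,Le_2,\dots,Le_p)$ and $\eta=e_1/x$. Only the distribution of $X_{11}$ depends on $x$. Hence

$$g_L(x):=\mathrm E\tilde\eta_1=\int h_L(y)\phi(y-x)\,dy,\qquad\int|h_L(y)|\phi(y-x)\,dy\le\kappa,$$

where $h_L(y)=\mathrm E(\tilde\eta_1\mid X_{11}=y)$ and $\phi$ is the standard normal density. For $|x|\le1$, we have $\phi(y-x)\le2\{\phi(y-1)+\phi(y+1)\}$. Thus $g_L$ extends to an entire function with $|g_L(z)|\le4\kappa e^{(\operatorname{Im}z)^2/2}$. By Montel's theorem, a subsequence converges as $L\to\infty$ to an entire $g$ with the same bound. It satisfies $|1-xg(x)|\le b(\tilde\eta;x^2)$ for real $|x|\ge1$.

Suppose that the conclusion fails. Put

$$F(z)=e^{z^2/2}\{1-zg(z)\},\qquad f(z)=\{F(z)-1\}/z.$$

Then $\limsup_{|x|\to\infty}|F(x)|<1$ on the real axis, so the entire function $f$ tends to zero there. For some $\kappa'$, we have $|f|\le\kappa'$ on that axis and $|f(x+iy)|\le\kappa'e^{x^2/2}$ everywhere.

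We now follow Hardy's argument. For $\epsilon>0$, the function $f(z)e^{i\epsilon z^2}$ is bounded by $\kappa'$ on the positive real axis and on the sector $0\le x\le4\epsilon y$. The rest of the first quadrant is a sector of angle less than $\pi/2$, and the function has order at most two. The Phragmén–Lindelöf principle gives the same bound there. Let $\epsilon\to0$, and treat the other quadrants by reflection. Then $f$ is bounded, so $f=0$ by Liouville's theorem. Hence $F\equiv1$, a contradiction. ∎

## References

Andrews, I. and T. B. Armstrong (2017). Unbiased instrumental variables estimation under known first-stage sign. *Quantitative Economics* 8, 479–503.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 657–681.

Burgess, S. and S. G. Thompson (2015). Multivariable Mendelian randomization: the use of pleiotropic genetic variants to estimate causal effects. *American Journal of Epidemiology* 181, 251–260.

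Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society* 8, 227–231.

Hillier, G. H., T. W. Kinal, and V. K. Srivastava (1984). On the moments of ordinary least squares and instrumental variables estimators in a general structural equation. *Econometrica* 52, 185–202.

Hirano, K. and J. R. Porter (2015). Location properties of point estimators in linear instrumental variables and related models. *Econometric Reviews* 34, 720–733.

Marcus, A. W., D. A. Spielman, and N. Srivastava (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182, 327–350.

Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27, 575–595.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

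Richardson, D. H. (1968). The exact distribution of a structural coefficient estimator. *Journal of the American Statistical Association* 63, 1214–1226.

Stock, J. H. and M. Yogo (2005). Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*, 80–108. Cambridge University Press.

Su, Y., S. Xu, Y. Ma, P. Yin, W. K. Fung, H. Jiang, and P. Wang (2024). A modified debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. arXiv:2402.15086.

Tsukuma, H. (2018). Estimation in a simple linear regression model with measurement error. arXiv:1804.03029.

Wu, Y., H. Kang, and T. Ye (2024). A more robust approach to multivariable Mendelian randomization. arXiv:2402.00307.

Yang, Y., N. Lorincz-Comi, and X. Zhu (2023). Unbiased estimation and asymptotically valid inference in multivariable Mendelian randomization with many weak instrumental variables. arXiv:2301.05130.

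Ye, T., J. Shao, and H. Kang (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *The Annals of Statistics* 49, 2079–2100.

Zhao, Q., J. Wang, G. Hemani, J. Bowden, and D. S. Small (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *The Annals of Statistics* 48, 1742–1769.
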